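# One Sensing Matrix Suffices for Blind Compressed Sensing of Stationary Images

Claude

*Autonomous unpublished manuscript*

***Abstract*—Guarantees for Blind Compressed Sensing (BCS) with an unconstrained dictionary use many sensing matrices, because one matrix hides everything in its null space. That obstruction treats image blocks as unrelated vectors, which leaves a question: *Does it persist when the blocks are cut from one image whose statistics do not depend on position?* We prove that it does not. Let the $b\times b$ patches of a stationary image lie in an unknown set of dimension $k$, and measure every block with the same generic matrix. Then $k+\min\{b+2,\,100k^{4/5}\}$ measurements per block determine the image and its law among all stationary images, with no sparsity assumed of the alternatives. Another $k$ measurements give a guarantee that is uniform over the model. The leading terms $k$ and $2k$ are optimal and equal those of compressed sensing with a known dictionary. As a consequence, a decoder that only makes the block grid statistically invisible is consistent.**

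***Index Terms*—Blind compressed sensing; block compressed sensing; stationary random fields; information dimension.**

## I. Introduction

Block Compressed Sensing (block-CS) [3] cuts an image into blocks $x_j\in\mathbb R^n$ and records

$$y_j=\Phi_jx_j\in\mathbb R^m,\qquad m<n. \tag{1}$$

Suppose the blocks lie in a known set of dimension $k$, such as the $k$-sparse combinations of the atoms of a dictionary. A generic matrix then identifies almost every block if $m>k$, and every block if $m>2k$ [4], [5]. BCS asks for the same when the set is unknown.

If $\Phi_j=\Phi$ for all $j$, as is usual in block-CS, the task looks hopeless. Adding vectors of $\ker\Phi$ to the atoms changes the blocks but preserves their sparsity and their measurements [2]. Aghagolzadeh and Radha [1] accordingly draw a new matrix for each block when estimating a dictionary and an image together. They also set aside overlapping patches, which dense block measurements do not observe.

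We show that these unobserved patches make different matrices unnecessary. The block grid belongs to the sensor, so patches that straddle it should have the same statistics as those that do not. Hardly any extra measurements are needed for this requirement to exclude every wrong image.

### A. Prior art

*1) Theoretical BCS:* Gleichman and Eldar [2] restore uniqueness by constraining the dictionary, while [6], [7] use many matrices. The closest work is that of Tachella, Chen and Davies [8]; see also [10]. For a $k$-dimensional model and $G$ generic matrices, they prove that $m>k+n/G$ suffices and that $m\ge n/G$ is necessary. For one generic matrix and a model invariant under a compact cyclic group, they prove that $m>2k+c+1$ suffices, where $c$ is the largest multiplicity in the representation.

Their group theorem does not cover (1). Translations do not act on a block, since a shift brings in new pixels. They act on the whole image, but there the operator repeats one diagonal block and is not generic, and the model's dimension may grow with the area.

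Stationarity has also been used to recover second-order statistics from a repeated matrix [11], and for universal recovery with dense matrices of growing size [12].

*2) Practical BCS:* Equivariant imaging [9] regards one operator composed with shifts as many virtual operators. We take this viewpoint from [8], [9]. Self-supervised recovery from a fixed block matrix has been demonstrated experimentally [13].

### B. Our contributions

*1) Identifiability with one matrix:* We obtain the thresholds $k+o(k)$ and $2k+o(k)$, uniformly in the block size (Theorems 1 and 2). Both are optimal to first order (Proposition 11).

*2) Recovery without a model:* We give a consistent decoder that uses no dictionary, initialization or knowledge of $k$ (Theorem 3). As an elementary complement, we give a polynomial-time decoder for a designed matrix (Theorem 4).

### C. Paper organization

Section II states the problem and the results, and Section III proves the main theorems. Section IV gives examples and lower bounds. Section V concludes.

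### D. Notation

Let $b\ge2$, $n=b^2$ and $B=\{0,\dots,b-1\}^2$. An *image* is a function $x:\mathbb Z^2\to\mathbb R$. Its *patch* at $u$ is $P_ux=(x(u+i))_{i\in B}$, and its measurements are $\mathcal Ax=(\Phi P_{bj}x)_{j\in\mathbb Z^2}$.

A *window* is a $2b\times2b$ array, and $W_ux$ is the window of $x$ with corner $u$. For a window $z$, the vector $Mz\in\mathbb R^{4m}$ lists the measurements of its four blocks. Equality in law is written $\sim$. "Almost every $\Phi$" refers to Lebesgue measure on $\mathbb R^{m\times n}$. A set used as a subscript denotes a tuple, as in $e_S=(e_u)_{u\in S}$.

## II. Problem Statement

### A. Overview of the image model

For $k\ge1$, a *$k$-dimensional model* is a countable union $K\subset\mathbb R^n$ of compact sets of upper box-counting dimension at most $k$. Examples include the $k$-sparse vectors of an arbitrary dictionary, $k$-dimensional manifolds, and ranges of Lipschitz generators with $k$ inputs. A *$K$-window* is a window all of whose patches lie in $K$.

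A random image is *stationary* if its law is invariant under all shifts. Throughout, $K$ is a $k$-dimensional model and

$$s=\min\{b+2,\ 100k^{4/5}\}. \tag{2}$$

### B. Blind compressed sensing with one matrix

**Theorem 1.** *Let $X$ be stationary with $P_0X\in K$ almost surely, and let $m\ge k+s$. For almost every $\Phi$ there is a Borel map $\psi:\mathbb R^m\to\mathbb R^n$ with the following property. If $X'$ is any random image such that*

$$MW_uX'\sim MW_0X\quad\text{for all }u\in\mathbb Z^2, \tag{3}$$

*then almost surely $P_uX'=\psi(\Phi P_uX')$ for all $u$. In particular, for every stationary $X'$:*

1. *$\mathcal AX'\sim\mathcal AX$ implies $X'\sim X$.*
2. *$\mathcal AX'=\mathcal AX$ almost surely implies $X'=X$ almost surely.*

The competitor $X'$ may depend on $\Phi$, and its patches may have full dimension. Since the complete law is determined, any dictionary that is identifiable from that law is identifiable from the compressive samples.

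**Theorem 2.** *Let $m\ge2k+s$. Almost every $\Phi$ is injective on $K$ and has the following property. If, for every $u$, the vector $MW_ux$ equals $Mz$ for some $K$-window $z$, then all patches of $x$ lie in $K$.*

*Consequently, let $\mathcal X$ be a shift-invariant set of images with patches in $K$, and let $\mathcal X'$ be any shift-invariant set of images. Then $\mathcal A\mathcal X'=\mathcal A\mathcal X$ implies $\mathcal X'=\mathcal X$.*

### C. Decoding by deblocking

Suppose $N=L^2$ blocks are observed, with arbitrary errors satisfying

$$\frac1N\sum_{j\in\{0,\dots,L-1\}^2}\|y_j-\Phi P_{bj}X\|_2^2\le\eta^2.$$

For a candidate $x\in[0,1]^{Lb\times Lb}$ and an offset $\phi\in B$, let $\nu_\phi(x)$ be the empirical law of the windows $W_{\phi+bj}x$, $j\in\{0,\dots,L-3\}^2$. With $d_W$ the 1-Wasserstein distance, let $\hat x$ be any minimizer of

$$G(x)=\Big(\frac1N\sum_j\|y_j-\Phi P_{bj}x\|_2^2\Big)^{1/2}+\max_{\phi\in B}d_W\big(\nu_\phi(x),\nu_0(x)\big). \tag{4}$$

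The second term measures only how visible the block grid is.

**Theorem 3.** *In Theorem 1, suppose also that $X$ takes values in $[0,1]$ and is ergodic under the shifts in $b\mathbb Z^2$. For almost every $\Phi$ and almost every realization of $X$,*

$$\frac1{nN}\sum_j\|P_{bj}\hat x-P_{bj}X\|_2^2\to0\qquad\text{whenever }L\to\infty\text{ and }\eta\to0.$$

Thus the oracle error studied in [1] tends to zero with a single matrix.

### D. Remarks on the measurement matrix

We do not know how to minimize (4) efficiently. If the matrix may be designed, a doubling scheme in the spirit of [17] runs in polynomial time.

Let $b=2^\Lambda$. For $0\le l<\Lambda$ and $a\in\{0,1\}^2$, let $x_j^{l,a}$ be the square of side $2^l$ with corner $bj+2^la$. Draw $\Psi_l\in\mathbb R^{q\times4^l}$ with independent $\mathcal N(0,1/q)$ entries. From each block, record the pixel $x(bj)$ and all sketches $\Psi_lx_j^{l,a}$. This defines one matrix with $m=4q\Lambda+1$ rows.

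**Algorithm 1** (Recovery by matching)

1. Set $\hat x_j^{0}=x(bj)$ for every block $j$.
2. For $l=0,\dots,\Lambda-1$:
   - For each $a\ne0$, find a permutation $\pi_a$ of the blocks minimizing $\sum_j\|\Psi_lx_j^{l,a}-\Psi_lx_{\pi_a(j)}^{l,0}\|_2^2$. Let $\pi_0$ be the identity.
   - Form $\hat x_j^{l+1}$ by placing $\hat x^l_{\pi_a(j)}$ in quadrant $a$.
3. Return the blocks $\hat x_j^\Lambda$.

**Theorem 4.** *Fix any image with $N$ blocks, and let*

$$\Delta_l^2=\max_a\min_\pi\frac1{4^lN}\sum_j\|x_j^{l,a}-x_{\pi(j)}^{l,0}\|_2^2,$$

*where $\pi$ ranges over permutations. If $q\ge24\ln(6\Lambda N^2/\epsilon)$, then with probability at least $1-\epsilon$ the root-mean-square pixel error of Algorithm 1 is at most $\frac32\sum_l\Delta_l$.*

The proof is in Appendix B.

## III. Mathematical Analysis

### A. Preliminaries

A wrong image leaves a residual in $\ker\Phi$ at each position. Our plan has three steps:

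- We show that $\rho$ independent residuals must carry at least $(k+s)\rho$ degrees of freedom.
- We use the overlap of patches to show that the residuals have small rank.
- We turn small rank into recurrences in many directions, and show that these leave too few degrees of freedom.

Degrees of freedom are counted by a version of Rényi's information dimension [14], whose role in compressed sensing was developed in [15]. For a random vector $Y$, let $[Y]_j$ have entries $\lfloor2^jY_i/(1+|Y_i|)\rfloor$. Fix a nonprincipal ultrafilter on $\mathbb N$ and, taking limits along it, define

$$h(Y)=\lim_j\frac{H([Y]_j)}{j},\qquad h(Y\mid Z)=h(Y,Z)-h(Z),$$

where $H$ is entropy in bits. The chain rule, monotonicity and submodularity pass from $H$ to $h$.

**Lemma 5.**

1. *If $Y\in\mathbb R^d$, then $h(Y)\le d$. If $Y\in K$, then $h(Y)\le k$.*
2. *If $f$ is semialgebraic, then $h(f(Y)\mid Y)=0$.*
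3. *If $\Phi$ has a conditional density given $Z$, then $h(\Phi\mid Z)=mn$.*

*Proof:* The bound $h(Y)\le d$ follows by counting values.

A semialgebraic map is $C^1$ on each of finitely many cells. Its domain is therefore a countable union of compact sets on which it is Lipschitz. Choose finitely many of these sets, or finitely many of the compact pieces of $K$, that contain $Y$ with probability at least $1-\epsilon$. Naming the piece costs $O(1)$ bits.

On a piece of $K$, the vector $[Y]_j$ takes at most $2^{(k+o(1))j}$ values. On a Lipschitz piece, $[f(Y)]_j$ takes $O(1)$ values given $[Y]_j$. The remaining event costs $O(\epsilon j)$ bits. Letting $\epsilon\to0$ proves parts 1 and 2.

For part 3, Rényi's theorem [14] states that $H([Y]_j)/j\to d$ when $Y\in\mathbb R^d$ has a density. Apply it conditionally on $Z$, and use Fatou's lemma and $H([\Phi]_j\mid[Z]_j)\ge H([\Phi]_j\mid Z)$. ∎

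In Sections III-A to III-D, "determined by" means "a semialgebraic function of".

A *configuration* for $\Phi$ consists of an image $x$ and $K$-windows $z^u$, $u\in\mathbb Z^2$, such that $MW_ux=Mz^u$ for all $u$.

**Proposition 6.** *Let $\Phi$ and a configuration for it be jointly random. Assume one of the following:*

- *(T) $m\ge k+s$, and each $(\Phi,z^u)$ has a law that is absolutely continuous with respect to $\mathrm{Leb}\otimes\mu$, for some probability measure $\mu$.*
- *(U) $m\ge2k+s$, and $\Phi$ has a density.*

*Then $P_0x\in K$ almost surely.*

The proof runs through Section III-D. Both assumptions survive conditioning on an event of positive probability. So suppose, for a contradiction, that $P_0x\notin K$ almost surely.

Regard $z^v$ as placed with its corner at $v$. For finitely many positions $u$, we will choose a window that has one of its four blocks at $u$, and call that block $p_u$. Then

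$$p_u\in K,\qquad e_u:=P_ux-p_u\in\ker\Phi. \tag{5}$$

By conditioning again, we may assume that the set of vanishing minors of the matrix with columns $e_u$ is deterministic. All ranks and index sets below are then deterministic.

**Lemma 7.** *If the vectors $e_S$ are linearly independent, then for every chosen position $u$,*

$$h(e_S\mid p_u)\ge(k+s)|S|. \tag{6}$$

*Proof:* Let $\rho=|S|\ge1$. Since $\Phi e_S=0$, the matrix $\Phi$ is determined by $e_S$ and $n-\rho$ of its own columns. Hence

$$h(\Phi\mid p_u)\le h(e_S\mid p_u)+m(n-\rho).$$

Under (T), the left side equals $mn$, so $h(e_S\mid p_u)\ge m\rho$. Under (U), it is at least $mn-k$, so $h(e_S\mid p_u)\ge m\rho-k\ge(m-k)\rho$. ∎

### B. A recurrence in one direction

First suppose $s=b+2$. This case is a rank count along a single shift, in the spirit of the cyclic theorem of [8].

For $0\le j\le n$, write $j$ for the position $(j,0)$, and take $p_j$ from $z^j$. We have $e_0\ne0$. Let $\rho\ge1$ be the first index at which $e_\rho=\sum_{j<\rho}\gamma_je_j$. For $i\in B$, this reads

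$$x(i+(\rho,0))-\sum_{j<\rho}\gamma_jx(i+(j,0))=p_\rho(i)-\sum_{j<\rho}\gamma_jp_j(i).$$

Given $p_0$, the vectors $e_0,\dots,e_{\rho-1}$ are therefore determined by $p_1,\dots,p_\rho$, the $\rho$ coefficients, and the first $\rho$ pixels in each of $b$ rows. Lemma 7 gives $(k+s)\rho\le(k+1+b)\rho$, a contradiction.

The loss of $b$ comes from treating the rows separately. The next two subsections remove it. From now on,

$$s=100k^{4/5}<b+2.$$

### C. Rank of the residuals

Each $u\in\{-b,\dots,b-1\}^2$ is a block position of exactly one window $z^v$ with $v\in\{-b,\dots,-1\}^2$. Take $p_u$ from that window.

Each of these $n$ windows covers $B$. If the four residuals of one of them vanished, we would have $W_vx=z^v$, and hence $P_0x\in K$. So at least $n$ of the $4n$ residuals are nonzero. Pass to one of the four $b\times b$ quadrants of positions and translate it to $B$. We may then assume that

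$$e_u\neq0\ \text{ for at least }n/4\text{ positions }u\in B. \tag{7}$$

Only (5)–(7) are used from here on. Let $r\ge1$ be the rank of the matrix

$$E(i,u)=e_u(i)=x(i+u)-p_u(i),\qquad i,u\in B.$$

We need a covering lemma, which is proved in Appendix A.

**Lemma 8.** *Let $S,I\subset B$ have at most $r$ elements each, and let $t\ge1$ be an integer. There is a set $S'\subset B\setminus S$ with $|S'|\le8+4r/t$ such that $S'+(B\setminus I)$ contains all but at most $(8t+24)r$ points of $B+B$.*

**Lemma 9.** *The rank satisfies $r\le16k/s$.*

*Proof:* Order $\mathbb Z^2$ lexicographically. Let $S$ index the columns of $E$ that are not spanned by earlier columns, and define $I$ likewise for rows. Then $|S|=|I|=r$.

Take $i\notin I$ and $u\notin S$. Let $I_<$ be the elements of $I$ preceding $i$, and $S_<$ the elements of $S$ preceding $u$. Row $i$ is spanned by the rows $I_<$, and column $u$ by the columns $S_<$. Thus

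$$E(i,u)=E(i,S_<)\,E(I_<,S_<)^\dagger\,E(I_<,u),$$

where $\dagger$ is the pseudoinverse, and the right side is zero if either set is empty. Every pixel appearing on the right precedes $i+u$. So $x(i+u)$ is determined by $p_S$, $p_u$ and earlier pixels of $B+B$.

Take $S'$ from Lemma 8 with $t=\lceil\sqrt k\rceil$. The chain rule gives

$$h(x|_{B+B}\mid p_S,p_{S'})\le(8t+24)r.$$

Since $e_S$ is determined by $x|_{B+B}$ and $p_S$, Lemma 7 yields

$$(k+s)r\le kr+k(8+4r/t)+(8t+24)r.$$

Finally, $4k/t+8t+24\le44\sqrt k\le s/2$, so $sr/2\le8k$. ∎

### D. Recurrences in many directions

Since $r\ge1$, Lemma 9 gives $s\le16k$, that is, $k^{1/5}\ge6.25$. Set

$$J=\lceil32k/s\rceil,\qquad \ell=8J,\qquad Q=\lceil2\sqrt J\rceil,\qquad\beta=\ell Q.$$

Using $b>s-2$, these numbers satisfy

$$2r\le J\le0.48k^{1/5},\qquad\beta\le24J^{3/2}\le 8k^{3/10},\qquad b>\max\{32\beta,J\beta\}. \tag{8}$$

*Choice of a position.* Call $w\in\{1,\dots,Q\}^2$ a *direction* if its coordinates are coprime. There are at least $Q^2(1-\sum_{p\text{ prime}}p^{-2})\ge2J$ directions, and no two are parallel. Call $u\in B$ *good* for $w$ if

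$$u+\ell w\in B\quad\text{and}\quad e_u\in\operatorname{span}(e_{u+w},\dots,e_{u+\ell w}).$$

At most $2\beta b\le n/16$ positions fail the first condition.

For the second, consider a coset $\Gamma$ of $\mathbb Zw$ with $n_\Gamma$ points in $B$. Its positions that satisfy the first condition split into at most $n_\Gamma/\ell$ runs of at most $\ell$ consecutive points. Within a run, the residuals that fail the second condition are independent, because none is spanned by the later ones. In total, at most $rn/\ell\le n/16$ further positions fail.

By (7), each direction is therefore good for at least half of the positions with nonzero residual. Some such position is then good for at least $J$ directions. Translate it to $0$, and fix $J$ of these directions.

*The recurrences.* For each fixed direction $w$, choose a minimal set $T_w\subset\{w,\dots,\ell w\}$ whose residuals span $e_0$, and write

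$$e_0=\sum_{v\in T_w}\gamma_ve_v.$$

These residuals are independent and every $\gamma_v$ is nonzero. Their number $\rho_w=|T_w|$ lies between $1$ and $r$. For all $i\in B$,

$$x(i)-\sum_{v\in T_w}\gamma_vx(i+v)=p_0(i)-\sum_{v\in T_w}\gamma_vp_v(i). \tag{9}$$

Let $Z$ consist of $p_0$ and all the coefficients $\gamma_v$, of which there are at most $Jr$. Define polynomials in $\zeta=(\zeta_1,\zeta_2)$ by

$$c_w(\zeta)=1-\sum_{v\in T_w}\gamma_v\zeta^v.$$

Each has degree at most $\beta$ in each variable. They are pairwise coprime. Indeed, over $\mathbb C$ the polynomial $c_w$ is a product of factors $1-\alpha\zeta^w$, and two such factors with nonparallel exponents have only finitely many common zeros.

Identify $\mathbb R^B$ with the polynomials of degree less than $b$ in each variable. Let $g$ be a product of distinct $c_w$, with degrees $(g_1,g_2)$. The multiples of $g$ form a subspace $U_g$ of dimension $(b-g_1)(b-g_2)$. Let $Y_g$ be the orthogonal projection of $P_0x$ onto $U_g$, and put

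$$h_0=h(P_0x\mid Z),\qquad\delta(g)=h(P_0x\mid Y_g,Z)=h_0-h(Y_g\mid Z).$$

The next lemma says that each recurrence must leave part of the patch undetermined, and that these parts nearly add up.

**Lemma 10.** *For each fixed direction $w$,*

$$h(Y_{c_w}\mid Z)\le k\rho_w,\qquad\delta(c_w)\ge s\rho_w-Jr-\beta^2. \tag{10}$$

*If $f$ and $g$ are products over disjoint sets of directions, and $\kappa=f_1g_2+f_2g_1$, then*

$$h(Y_f,Y_g\mid Z)\ge h_0-\kappa,\qquad\delta(fg)\ge\delta(f)+\delta(g)-\kappa. \tag{11}$$

*Proof:* Write $T=T_w$, and let $dw$ be its last element. The space $U_{c_w}$ is spanned by the polynomials $\zeta^ic_w$ with $i,i+dw\in B$. Their inner products with $P_0x$ are given by (9). So $Y_{c_w}$ is determined by $(p_T,Z)$. This proves the first bound in (10), and it also gives $h(P_0x\mid p_T,Z)\le\delta(c_w)$.

On each coset $\Gamma$ that meets $B$, equation (9) is a recurrence of order $d$ with nonzero leading coefficient. Given $(p_T,Z)$, it determines $n_\Gamma+d$ consecutive pixels from the first $d$ of them. These include all pixels of $\Gamma$ that appear in $e_T$.

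The patch $P_0x$ supplies $\min(n_\Gamma,d)$ of the initial values. The number of cosets equals the number of $i\in B$ with $i-w\notin B$. Likewise, $\sum_\Gamma\min(n_\Gamma,d)$ counts the $i\in B$ with $i-dw\notin B$. The number of missing initial values is therefore

$$d\big[n-(b-w_1)(b-w_2)\big]-\big[n-(b-dw_1)(b-dw_2)\big]=(d^2-d)w_1w_2\le\beta^2.$$

Thus $h(e_T\mid P_0x,p_T,Z)\le\beta^2$. Now reveal in turn the coefficients, $p_T$, $P_0x$ and $e_T$. Lemma 7 gives

$$(k+s)\rho_w\le h(e_T\mid p_0)\le Jr+k\rho_w+\delta(c_w)+\beta^2,$$

which completes (10).

For (11), coprimality gives $U_f\cap U_g=U_{fg}$. The codimension of $U_f+U_g$ is then

$$b^2-(b-f_1)(b-f_2)-(b-g_1)(b-g_2)+(b-f_1-g_1)(b-f_2-g_2)=\kappa.$$

So $P_0x$ is determined by $Y_f$, $Y_g$, $Z$ and $\kappa$ further real numbers. This proves the first bound.

Given $Z$, the vector $Y_{fg}$ is determined by $Y_f$ and also by $Y_g$. Submodularity gives

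$$h(Y_f\mid Z)+h(Y_g\mid Z)\ge h(Y_f,Y_g\mid Z)+h(Y_{fg}\mid Z),$$

and the second bound follows. ∎

Let $R=\sum_w\rho_w\ge J$. Multiply the polynomials together one at a time. When the $j$th is included, $\kappa\le2(j-1)\beta^2$. Lemma 10 therefore gives

$$h_0\ge\delta\Big(\prod_wc_w\Big)\ge sR-J^2r-J^2\beta^2. \tag{12}$$

On the other hand, apply the first bounds in (10) and (11) to the two directions with smallest $\rho_w$:

$$h_0\le\frac{2kR}J+2\beta^2\le\frac{sR}{16}+2\beta^2. \tag{13}$$

Together these give $\frac{15}{16}sJ\le3J^2\beta^2$. By (8),

$$s\le3.2\,J\beta^2\le1843.2\,J^4\le1843.2\,(0.48)^4k^{4/5}<98k^{4/5}.$$

This contradicts $s=100k^{4/5}$ and proves Proposition 6. ∎

### E. Putting the pieces together

We use the Jankov–von Neumann theorem [16] in the following form. The projection of a Borel subset of a product of Polish spaces is universally measurable, and the subset admits a universally measurable selection over its projection.

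*Proof of Theorem 2:* Suppose that a non-null set of matrices admits a configuration with $P_0x\notin K$. Draw $\Phi$ from a Gaussian law conditioned on that set, and select such a configuration. This contradicts case (U) of Proposition 6. Shifting $x$ gives the conclusion at every position.

Injectivity is classical [4] and follows in the same way. Selecting distinct $p,p'\in K$ with $\Phi p=\Phi p'$ would give $m\le h(p-p')\le2k$, by the count in Lemma 7.

Finally, every shift of an image $x'\in\mathcal X'$ has the measurements of an image in $\mathcal X$. So $x'$ has all its patches in $K$. Since $\mathcal A$ is injective on such images, $\mathcal X'=\mathcal X$. ∎

*Proof of Theorem 1:* Let $\mu$ be the law of $W_0X$. Consider pairs $(\Phi,\Pi)$ in which $\Pi$ is a probability law on configurations for $\Phi$, every $z^u$ has law $\mu$, and $\Pi(P_0x\notin K)>0$. These pairs form a Borel set.

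Suppose its projection is not null. Draw $\Phi$ as above, select $\Pi$, and draw a configuration from $\Pi$. Each $z^u$ has conditional law $\mu$ given $\Phi$, so it is independent of $\Phi$. This contradicts case (T). Hence the projection is null, and we fix $\Phi$ outside it.

Let $X'$ satisfy (3). For each $u$, draw $z^u$ from the conditional law of $W_0X$ given $MW_0X$, evaluated at $MW_uX'$. Then $z^u$ has law $\mu$, and $(X',(z^u))$ is almost surely a configuration. It follows that $P_0X'\in K$ almost surely. Applying this to the shifts of $X'$ shows that all its patches lie in $K$.

It remains to invert $\Phi$ on $K$, as in [5]. Fix $p\in K$. For almost every $\Phi$, no other $p'\in K$ has $\Phi p'=\Phi p$, since a selection would give $m\le h(p'-p)\le k$. By Fubini's theorem, after discarding another null set of matrices, $\Phi P_0X$ almost surely has exactly one preimage in $K$. By (3), the same holds for every $\Phi P_uX'$.

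For $y\in\Phi K$, let $\psi(y)$ be the lexicographically least preimage of $y$ in the first compact piece of $K$ that contains one. Set $\psi=0$ elsewhere. This Borel map has the required property. It applies to $X$ as well as to $X'$, which gives both consequences. ∎

*Proof of Theorem 3:* By the pointwise ergodic theorem, almost surely the empirical law of the shifts of $X$ by $bj$, $j\in\{0,\dots,L-1\}^2$, converges weakly to the law of $X$. Fix such a realization. Stationarity gives $G(X)\to0$, and hence $G(\hat x)\to0$.

Extend $\hat x$ by zero, and form the empirical law of the same shifts of the pair $(X,\hat x)$. By compactness, every subsequence has a further subsequence that converges to the law of a pair $(X^*,X')$. This law is invariant under $b\mathbb Z^2$, and $X^*\sim X$.

The first term of (4) forces $\mathcal AX'=\mathcal AX^*$ almost surely. The second forces $W_\phi X'\sim W_0X'$ for all $\phi\in B$, and hence for all offsets. Thus $X'$ satisfies (3), and Theorem 1 gives

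$$P_0X'=\psi(\Phi P_0X')=\psi(\Phi P_0X^*)=P_0X^*.$$

Along the subsequence, the error converges to $\mathrm E\|P_0X'-P_0X^*\|_2^2/n=0$. ∎

## IV. Examples and Results

### A. Settings covered

*Convolutional sparse images.* Convolve finitely many finitely supported filters with jointly stationary coefficient fields, and add the results. If at most $k$ active translates meet any patch, every patch is $k$-sparse in the dictionary of truncated translates. Theorem 1 applies with no incoherence or independence assumption.

*Piecewise polynomial images.* Suppose each patch of a stationary image meets at most $R$ regions, and the image has degree at most $d$ on each region. A patch has finitely many partitions, so we may take $k=R\binom{d+2}2$.

For $8\times8$ blocks, as used in [1], Theorem 1 needs $k+10$ measurements per block. For $32\times32$ blocks, it needs $k+34$.

### B. Optimality of the leading terms

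**Proposition 11.** *Let $k$ be a positive integer with $2k\le n-4$.*

1. *There is a stationary $X$ with a $k$-dimensional model such that, for every $\Phi$ with $m<k$, some stationary $X'\not\sim X$ has $\mathcal AX'\sim\mathcal AX$.*
2. *There is a $k$-dimensional model for which the patch conclusion of Theorem 2 fails for almost every $\Phi$ with $m<2k$.*

*Proof:* We work with $b$-periodic images, on which the shifts $\tau_u$ act orthogonally.

For part 1, take a shift-invariant space $F$ of dimension $k$ spanned by real Fourier modes. Let $X$ have the standard Gaussian density $f$ on $F$. Choose a nonzero $v\in F$ with $\Phi P_0v=0$, and a nonzero smooth radial function $g$ on $F$ with compact support. Put

$$f'=f+\epsilon\Big(\prod_{u\in B}\partial_{\tau_uv}\Big)g.$$

The perturbation is shift-invariant, because shifts permute its factors. It is nonzero, because its Fourier transform is a nonzero polynomial times a nonzero analytic function. It integrates to zero along every line parallel to $v$. For small $\epsilon$, then, $f'$ is a different stationary density with the same measurement law.

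For part 2, let $F$ be spanned by the sines and cosines of $k$ distinct frequency pairs $\pm\omega$ with $\omega\not\equiv-\omega$. Define

$$F_u=\{f\in F:\ f(-u-i)=-f(i)\text{ for all }i\}.$$

These are finitely many $k$-dimensional spaces, and shifts permute them. Set $K=\bigcup_uP_0F_u$.

If $m<2k$, the kernel of $\Phi P_0$ on $F$ is a uniformly distributed nonzero subspace when $\Phi$ is Gaussian. It almost surely contains some $v\notin\bigcup_uF_u$. Put $x(i)=v(-i)$, so that $P_0x\notin K$. For each $u$, the image $f_u(i)=v(-u-i)-v(i)$ lies in $F_u$. Hence $W_0f_u$ is a $K$-window, and

$$MW_ux-MW_0f_u=MW_0v=0.\qquad∎$$

### C. Discussion

The constant in (2) is large, and $b+2$ is the operative bound at ordinary block sizes. The term $k^{4/5}$ shows that the overhead is $o(k)$ however large the blocks are. We have not determined its true order.

Theorem 3 gives no rate of convergence, and Theorem 4 needs a designed matrix with $O(\log n\log N)$ rows. Efficient recovery near the threshold of Theorem 1 remains open.

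## V. Conclusion

For stationary images with low-dimensional patches, neither a known dictionary nor a changing sensing matrix is needed. One generic matrix identifies the model and the image at the measurement rate of ordinary compressed sensing, to first order. The information lost in its null space is restored by requiring the same statistics at every offset from the block grid.

## Appendix A: Proof of Lemma 8

The set $B+B$ is the union of four $b\times b$ corner squares. By reflection, it suffices to treat the corner $B$, using at most $2+r/t$ points and leaving at most $(2t+6)r$ exceptions.

For $0\le a<b$, let $\theta(a)$ be the least $y$ such that $(a',y)\in B\setminus S$ for some $a'\le a$. Let $u(a)$ be the point $(a',\theta(a))\in B\setminus S$ with least $a'$. If no such point exists, set $\theta(a)=b$ and leave $u(a)$ undefined.

The function $\theta$ is nonincreasing. The first $\theta(a)$ points of column $a$ lie in $S$, so $\sum_a\theta(a)\le r$. For all $a\ge r$, we have $\theta(a)=0$, and $u(a)$ is one and the same point.

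Use the points $u(a)$ with $a\in\{0,t,2t,4t,\dots\}$. At most $r/t$ of the positive values of $a$ are below $r$, so there are at most $2+r/t$ points.

For $\lambda\in B$, let $a$ be the largest of these values with $a\le\lambda_1/2$. If $\lambda_2\ge\theta(a)$, then $\lambda-u(a)\in B$. So $\lambda$ can be an exception in only two ways.

*Case $\lambda_2<\theta(a)$.* The columns with $\lambda_1<2t$ contribute at most $2tr$ points. In the other columns, $a>\lambda_1/4$, so they contribute at most $\sum_{\lambda_1}\theta(\lfloor\lambda_1/4\rfloor)\le4r$.

*Case $\lambda-u(a)\in I$.* The first coordinate of $\lambda-u(a)$ lies in $[0,2t)$ if $a=0$, and in $[a,4a)$ otherwise. No integer lies in more than two of these intervals. Each element of $I$ therefore arises from at most two points $\lambda$, which contributes at most $2r$. ∎

## Appendix B: Proof of Theorem 4

For a fixed vector $v$, the bounds $\frac12\|v\|_2^2\le\|\Psi_lv\|_2^2\le\frac32\|v\|_2^2$ fail with probability at most $2e^{-q/24}$ [18]. With probability at least $1-\epsilon$, they hold for all $3\Lambda N^2$ differences $x_j^{l,a}-x_{j'}^{l,0}$ with $a\neq0$. Each computed permutation then has mean-square pixel mismatch at most $3\Delta_l^2$.

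Let $\varepsilon_l$ be the root-mean-square error of the squares $\hat x_j^l$, so that $\varepsilon_0=0$. The error at level $l+1$ is the sum of the copied error and the mismatch. The copied error has root-mean-square value $\varepsilon_l$, because each $\pi_a$ is a permutation. The mismatch affects three of the four quadrants. Therefore

$$\varepsilon_{l+1}\le\varepsilon_l+\sqrt{\tfrac34\cdot3\Delta_l^2}=\varepsilon_l+\tfrac32\Delta_l.$$

Summing over $l$ proves the theorem. ∎

## References

[1] M. Aghagolzadeh and H. Radha, "Joint estimation of dictionary and image from compressive samples," *IEEE Trans. Computational Imaging*, 2017.

[2] S. Gleichman and Y. C. Eldar, "Blind compressed sensing," *IEEE Trans. Information Theory*, vol. 57, 2011.

[3] L. Gan, "Block compressed sensing of natural images," *Int. Conf. Digital Signal Processing*, 2007.

[4] T. Sauer, J. A. Yorke and M. Casdagli, "Embedology," *J. Statistical Physics*, vol. 65, 1991.

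[5] K. Barański, Y. Gutman and A. Śpiewak, "A probabilistic Takens theorem," *Nonlinearity*, vol. 33, 2020.

[6] J. Silva, M. Chen, Y. C. Eldar, G. Sapiro and L. Carin, "Blind compressed sensing over a structured union of subspaces," arXiv:1103.2469, 2011.

[7] M. Aghagolzadeh and H. Radha, "New guarantees for blind compressed sensing," *Allerton Conference*, 2015.

[8] J. Tachella, D. Chen and M. Davies, "Sensing theorems for unsupervised learning in linear inverse problems," *J. Machine Learning Research*, vol. 24, 2023.

[9] D. Chen, J. Tachella and M. Davies, "Equivariant imaging: Learning beyond the range space," *ICCV*, 2021.

[10] J. Tachella and M. Davies, "Self-supervised learning from noisy and incomplete data," arXiv:2601.03244, 2026.

[11] D. D. Ariananda and G. Leus, "Compressive wideband power spectrum estimation," *IEEE Trans. Signal Processing*, vol. 60, 2012.

[12] S. Jalali and H. V. Poor, "Universal compressed sensing for almost lossless recovery," *IEEE Trans. Information Theory*, vol. 63, 2017.

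[13] B. Chen et al., "Self-supervised scalable deep compressed sensing," arXiv:2308.13777, 2023.

[14] A. Rényi, "On the dimension and entropy of probability distributions," *Acta Math. Acad. Sci. Hungar.*, vol. 10, 1959.

[15] Y. Wu and S. Verdú, "Rényi information dimension: Fundamental limits of almost lossless analog compression," *IEEE Trans. Information Theory*, vol. 56, 2010.

[16] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

[17] R. M. Karp, R. E. Miller and A. L. Rosenberg, "Rapid identification of repeated patterns in strings, trees and arrays," *STOC*, 1972.

[18] R. Baraniuk, M. Davenport, R. DeVore and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constructive Approximation*, vol. 28, 2008.
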